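\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{The Kernel of Multi-Task ReLU Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakhleh, Shenouda and Nowak found that a shallow ReLU network trained with weight decay on many tasks resembles a kernel method, and asked what the kernel is for multivariate inputs. We answer this question for regression with Gaussian noise in the large-sample limit. Let the inputs have density $p$ on $\R^d$. When the weight decay is below its minimax order, the density of the trained neurons converges to a constant times the $\frac{d+3}{3}$-th power of the Radon transform of $p^{d/(d+3)}$. This gives the kernel in closed form. At the minimax order, the kernel solves an explicit convex problem which also accounts for the features learned from the tasks. In both cases we obtain the exact leading constant of the risk. The number of tasks may grow arbitrarily slowly with the sample size, but it has to grow: with a fixed number of tasks, no linear smoother approximates the network at the scale of its error. Below the minimax order we also derive the limiting neuron distribution and risk for any fixed number of tasks, including one.
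\end{abstract}

\section{Introduction}
This paper identifies the kernel that a shallow ReLU network acquires when it is trained on many tasks at once. The networks are functions $f_\theta:\R^d\to\R^T$,
\begin{equation}
f_\theta(x)=\sum_{k=1}^K v_k(w_k^\top x+b_k)_++Ax+c ,
\end{equation}
with one output for each of $T$ tasks. They are fitted to data $(x_i,y_i)_{i=1}^N$ by solving
\begin{equation}\label{wd}
\min_{K,\theta}\ \frac1{NT}\sum_{i=1}^N\|y_i-f_\theta(x_i)\|_2^2+\frac{\lambda}{\sqrt T}\sum_{k=1}^K\big(\|v_k\|_2^2+\|w_k\|_2^2\big).
\end{equation}
The biases and the affine term carry no penalty. Write $|v|_T=T^{-1/2}\|v\|_2$ and $\|u\|_N^2=\frac1N\sum_i|u(x_i)|_T^2$. After the usual rescaling of each neuron, \eqref{wd} becomes
\begin{equation}\label{pn}
\min_{K,\theta}\ \|y-f_\theta\|_N^2+2\lambda\sum_{k=1}^K|v_k|_T,\qquad\text{subject to }\|w_k\|_2=1 .
\end{equation}

Nakhleh, Shenouda and Nowak \cite{NSN} proved that for $d=1$ and $T\ge2$, the minimum-norm interpolating network is almost always the linear spline, which is a kernel interpolant. For $d\ge2$ they showed that, as $T\to\infty$ with the inputs fixed, each output approximately solves a ridge regression over the trained neurons. This describes the kernel in terms of the solution of \eqref{pn}, and they left its characterization open.

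We show that for large samples the kernel has a deterministic limit. If the inputs have density $p$ and the weight decay is weak, the limit is a multiple of
\begin{equation}\label{kernel}
\int_{\mathbb S^{d-1}\times\R}(w^\top x+b)_+\,(w^\top x'+b)_+
\left(\int_{\{w^\top z+b=0\}}p(z)^{\frac d{d+3}}\,dz\right)^{\frac{d+3}3}dw\,db .
\end{equation}
It depends neither on the sample nor on the tasks. Our contributions are the following.

\begin{enumerate}[wide,labelwidth=!,labelindent=0pt]
\item[\bf The Multivariate Kernel.] We prove \eqref{kernel} for every $d\ge2$, every bounded density on the unit ball, and every global minimizer (Theorem~\ref{th:main}). The distance from the network to the kernel predictor is negligible compared with the error of either one. No relation between the growth of $T$ and that of $N$ is needed.

\item[\bf Feature Learning at the Minimax Rate.] When $\lambda$ has the minimax order, the tasks influence the kernel. We characterize this influence by a convex problem over neuron distributions, and compute the risk from its solution (Theorem~\ref{th:crit}).

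\item[\bf A Fixed Number of Tasks.] For fixed $T$ and weak weight decay, the neuron distribution and the normalized risk still converge. The density of neurons at a hyperplane depends only on the restriction of $p$ to that hyperplane (Theorem~\ref{th:fixed}). However, the network stays away from every linear smoother (Theorem~\ref{th:nonlin}). So in this setting, multi-task training is asymptotically a kernel method exactly when $T\to\infty$.
\end{enumerate}

\section{Related Works}
\paragraph{Multi-task networks and kernels:}
The closest result is Theorem 4.1 of \cite{NSN}. It allows general losses and exchangeable tasks, compares objective values, and uses a kernel built from the trained neurons. The probability bound in its proof is informative only for $T>N^6$. We assume squared loss and Gaussian noise, and in return identify the kernel and compare the fitted functions. Function spaces for multi-output networks are developed in \cite{SPLN,HTW}. The fact that a group penalty selects a kernel is classical \cite{MP,Bach,AEP} and has been applied to ReLU networks in \cite{DEP}. Our question is which kernel it selects.

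\paragraph{The Radon domain and nonparametric regression:}
Weight decay is a total variation penalty in the Radon domain \cite{OWSS,PN21}. The resulting estimator attains the minimax rate $N^{-(d+3)/(2d+3)}$ up to logarithms \cite{PN23,YZ}. These works give rates, without leading constants or neuron distributions. Weight functions on the Radon domain also arise from the initialization in lazy training \cite{JM} and from the stability of minima \cite{Nac}. The weight in \eqref{kernel} has a different origin. Its exponent $d/(d+3)$ is the analogue of the exponent $1/4$ in Silverman's analysis of cubic smoothing splines \cite{Sil}.

\paragraph{Sources of the method:}
The dual of \eqref{pn} is a multiparameter version of the taut string problem, whose energy for Brownian motion was studied in \cite{LS}. We discard negligible parts of the problem in the manner of Birman and Solomyak \cite{BS}. We then pass to ridgelets \cite{Can} and approximate their Gram matrix by Toeplitz and circulant blocks \cite{Til,Gray}. Lemma~\ref{key} allows these linear tools to be used on a nonlinear estimator. A comparison in the same spirit, for the Wills functional, is due to Mourtada \cite{Mou}.

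\section{Networks Trained on Many Tasks}\label{sec:many}
Throughout, $d\ge2$ is fixed and $N\to\infty$. The inputs are i.i.d.\ from a law $P$ with a bounded density $p$ supported in the closed unit ball. The labels are
\[
y_i=g(x_i)+\eps_i,\qquad \eps_i\sim\mathcal N(0,I_T),
\]
with independent noise. The quantities $T$, $\lambda$ and $g=(g_1,\dots,g_T)$ may depend on $N$, and $g$ is deterministic except in Theorem~\ref{th:crit}. Put
\begin{equation}
h=(N\lambda^2)^{1/3},\qquad \kappa=N\lambda h^d=(Nh^{2d+3})^{1/2}.
\end{equation}
The number $h$ plays the role of a bandwidth. We always assume $h\to0$ and $Nh^d\to\infty$, that is,
\[
N^{-(d+3)/(2d)}\ll\lambda\ll N^{-1/2}.
\]
The minimax order $\lambda\asymp N^{-(d+3)/(2d+3)}$ lies in this range and corresponds to $\kappa\asymp1$.

Let $\Omega$ be the compact space of hyperplanes $H=\{w^\top x+b=0\}$ that meet the ball. Each hyperplane has two parameter pairs $(w,b)\in\mathbb S^{d-1}\times[-1,1]$, so we use the measure $dH=\frac12dw\,db$. Up to an affine function, the neuron at $H$ equals $\phi_H(x)=\frac12\dist(x,H)$. Consider representations
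\[
f=\int_\Omega\phi_H\,d\mu(H)+\text{affine}\qquad\text{on the support of }P,
\]
where $\mu$ is an $\R^T$-valued measure. Let $\|f\|_V$ be the infimum of the total variation $|\mu|_T(\Omega)$. For a finite measure $\rho\ge0$, let $\|f\|_\rho^2$ be the infimum of $\int|a|_T^2\,d\rho$ over representations with $d\mu=a\,d\rho$. This is the average over the tasks of the squared RKHS norm, modulo affine functions, of the kernel $\int\phi_H(x)\phi_H(x')\,d\rho$. Thus
\[
f^\rho=\operatorname*{arg\,min}_f\ \|y-f\|_N^2+h^{d+3}\|f\|_\rho^2
\]
is kernel ridge regression applied to each task separately.

Let $\hat f$ be any measurable choice of global minimizer of \eqref{pn}. Its active neurons have hyperplanes $H_k\in\Omega$, since any other neuron could be absorbed in the affine term. Its \emph{neuron measure} is
\[
\hat\rho=\kappa\sum_k|v_k|_T\,\delta_{H_k}.
\]
All limits of random quantities are in probability, and measures carry the weak topology.

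\subsection{Characterization of the Kernel}
Define
\[
\alpha=\frac d{d+3},\qquad c_d=\frac{(2\pi)^{-(d-1)(1-\alpha)}}{(d+3)\sin\pi\alpha},\qquad r(H)=\int_Hp^\alpha,\qquad
\varrho_*=(\alpha c_d\,r)^{\frac{d+3}3},\qquad \rho_*=\varrho_*\,dH .
\]

\begin{theorem}\label{th:main}
Suppose $T\to\infty$, at any rate, and $\kappa\|g\|_V\to0$.
\begin{enumerate}[label=(\roman*)]
\item We have $\hat\rho\to\rho_*$ and $Nh^d\|\hat f-g\|_N^2\to\frac3d\,\rho_*(\Omega)$.
\item If $\kappa\|g\|_{\rho_*}\to0$, then
\[
Nh^d\,\|\hat f-f^{\rho_*}\|_N^2\to0 .
\]
More generally, this implication holds with $\rho_*+\nu_N$ in place of $\rho_*$, for any deterministic measures $\nu_N\ge0$ with $\nu_N(\Omega)\to0$.
\end{enumerate}
\end{theorem}

Suitable measures $\nu_N$ always exist: take $\nu_N=\kappa|\mu|_T$ for a nearly optimal representation $\mu$ of $g$. The hypothesis $\kappa\|g\|_V\to0$ holds for purely random labels. It also holds whenever $\lambda$ is below the minimax order and the $g_t$ are bounded in a common seminorm $\|\cdot\|_\nu$. The tasks need not be related in any other way.

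For uniform inputs on the ball, $\varrho_*\propto(1-b^2)^{(d-1)(d+3)/6}$. For uniform inputs on a convex set in the plane, $\varrho_*$ is proportional to the $5/3$ power of the chord length.

At the minimax order the tasks affect the kernel. From now on, $\varrho$ denotes the density of the absolutely continuous part of a measure $\rho$.

\begin{theorem}\label{th:crit}
Suppose $T\to\infty$, at any rate, and $\kappa\to\kappa_0\in(0,\infty)$. Let $g_1,g_2,\dots$ be i.i.d.\ from a fixed law, independent of the inputs and the noise, with $\E\|g_1\|_\nu^2<\infty$ for some finite measure $\nu$. Then the convex functional
\begin{equation}\label{E}
\mathcal E(\rho)=\kappa_0^2\,\E\|g_1\|_\rho^2+\rho(\Omega)-c_d\int r\,\varrho^\alpha\,dH
\end{equation}
attains its minimum over finite measures $\rho\ge0$, and $\hat\rho$ converges to the set of minimizers. All minimizers have the same density $\varrho$ on $\{r>0\}$, and $\varrho\ge\varrho_*$. For every minimizer $\rho$,
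\[
Nh^d\|\hat f-f^\rho\|_N^2\to0,\qquad Nh^d\|\hat f-g\|_N^2\to\frac{3c_d}{d+3}\int r\,\varrho^\alpha\,dH .
\]
\end{theorem}

The first two terms of \eqref{E} place neurons where the tasks need them. The third rewards fitting the noise, and it keeps the density at or above $\varrho_*$ whatever the tasks are.

\begin{remark}\label{rem:pop}
If $Nh^{d+3}\to\infty$, as is the case at the minimax order, then the limits in Theorems~\ref{th:main}, \ref{th:crit} and \ref{th:fixed} also hold for the out-of-sample norm $\|u\|_P^2=\int|u|_T^2\,dP$.
\end{remark}

Complete proofs are given in Appendix~\ref{app}. To see where $\varrho_*$ comes from, take $g=0$. Let $S_\rho$ be the $N\times N$ matrix that maps the labels of one task to the fitted values of $f^\rho$. The identity $2|v|_T=\inf_{m>0}(|v|_T^2/m+m)$ shows that training selects the measure that minimizes
\[
\rho(\Omega)-\frac{h^d}T\sum_{t=1}^T\eps_{\cdot t}^\top S_\rho\,\eps_{\cdot t}.
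\]
For a fixed $\rho$, the subtracted term tends to $c_d\int r\varrho^\alpha dH$, and minimizing $\varrho-c_dr\varrho^\alpha$ pointwise gives $\varrho_*$. This calculation is not a proof, because $\hat\rho$ is atomic and depends on the noise. For fixed $T$ it gives the wrong answer.

We therefore study the optimized value directly. Let $\Sigma=\Phi^\top\Phi$ be the Gram matrix of finitely many vectors $\Phi_j\in\R^m$, and let $Z\in\R^{m\times T}$ be standard Gaussian. Define
\begin{equation}\label{G}
G_T(\Sigma)=\E\max_\mu\Big\{\tfrac1T\big(2\ip{Z,\Phi\mu}-\|\Phi\mu\|_F^2\big)-2\sum_j|\mu_j|_T\Big\}=\tfrac1T\,\E\dist(Z,\mathcal K)^2 .
\end{equation}
Here $\mu$ has rows $\mu_j\in\R^T$, and $\mathcal K=\{Y:|\Phi_j^\top Y|_T\le1\text{ for all }j\}$. The second equality is Moreau's decomposition, and the optimal $\Phi\mu$ is $Z-\mathrm{proj}_{\mathcal K}Z$. The value depends on $\Phi$ only through $\Sigma$. The following lemma lets us replace the Gram matrix of the neurons by simpler ones.

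\begin{lemma}\label{key}
If $0\preceq\Sigma'\preceq\Sigma$, then $G_T(\Sigma')\le G_T(\Sigma)$.
\end{lemma}
\begin{proof}
Write $\Sigma'=\Phi^\top A^2\Phi$ with $0\preceq A\preceq I$. By Fatou's lemma we may assume that $A$ is invertible, so $A=e^{-B}$ with $B\succeq0$. For $s\in[0,1]$, let $f(Z)$ be the optimal value of $e^{-sB}\Phi\mu$ in the problem \eqref{G} for the matrix $e^{-sB}\Phi$. It is unique and satisfies $\|f(Z)\|_F\le\|Z\|_F$. The envelope theorem and dominated convergence give
\[
\frac d{ds}\,G_T(\Phi^\top e^{-2sB}\Phi)=-\frac2T\,\E\ip{Z-f(Z),Bf(Z)} .
\]
The map $f$ is the proximal map of an even convex function. Hence $f$ is odd and $1$-Lipschitz, and its Jacobian $\mathsf J$ is almost everywhere symmetric with $0\preceq\mathsf J\preceq I$. Let $B$ act on $\R^{m\times T}$ by left multiplication. Since $\E f=0$, the Gaussian Poincar\'e inequality and Gaussian integration by parts give
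\[
\E\ip{f,Bf}\le\E\tr(B\mathsf J^2)\le\E\tr(B\mathsf J)=\E\ip{Z,Bf}.
\]
So the derivative is nonpositive.
\end{proof}

\section{Networks Trained on a Fixed Number of Tasks}
For fixed $T$, the network adapts its neurons to the noise at scale $h$. The effect of this adaptation is local in the space of hyperplanes. Let $p|_H$ be the restriction of $p$ to $H$, where $H$ is identified isometrically with $\R^{d-1}$. Let $m_T=\E|\xi|_T<1$ for $\xi\sim\mathcal N(0,I_T)$.

\begin{theorem}\label{th:fixed}
For each $T$ there is a functional $\Theta_T$ on bounded, compactly supported functions $q\ge0$ on $\R^{d-1}$, depending only on $d$ and $T$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $T$ is fixed and $\kappa\|g\|_V\to0$, then
\[
\hat\rho\to\frac d3\,\Theta_T(p|_H)\,dH,\qquad Nh^d\|\hat f-g\|_N^2\to\int\Theta_T(p|_H)\,dH .
\]
\item For $s>0$ and invertible affine maps $\mathsf A$, we have $\Theta_T(s\,q\circ\mathsf A^{-1})=s^{d/3}|\det\mathsf A|^{(d+3)/3}\,\Theta_T(q)$.
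\item As $T\to\infty$, $\Theta_T(q)$ decreases to $\Theta_\infty(q)=\frac3d\big(\alpha c_d\int q^\alpha\big)^{(d+3)/3}$. Moreover $\Theta_T\ge m_T^{-2d/3}\,\Theta_\infty$.
\end{enumerate}
\end{theorem}

Since $m_1^2=2/\pi$, the limiting single-task risk in (i) is at least $(\pi/2)^{d/3}$ times the many-task risk at the same $\lambda$. By (ii), the ratio $\Theta_T/\Theta_\infty$ is the same for all multiples of indicators of ellipsoids in $\R^{d-1}$. This gives an explicit neuron distribution even for one task.

\begin{corollary}
Let $P$ be uniform on an ellipsoid, or on a convex body in the plane. If $T\ge1$ is fixed and $\kappa\|g\|_V\to0$, then $\hat\rho\to C_{d,T}\,\rho_*$ for a constant $C_{d,T}>1$ that depends only on $d$ and $T$.
\end{corollary}

Thus the neurons can have the same limiting shape for one task as for many. The fitted functions nevertheless behave differently.

\begin{theorem}\label{th:nonlin}
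Let $T$ be fixed and $\kappa\|g\|_V=O(1)$. There are constants $c,C>0$ such that, with probability tending to one over the inputs,
\[
c\ \le\ \inf_{\mathcal A}\ Nh^d\,\E_\eps\|\hat f-\mathcal A(y)\|_N^2\ \le\ Nh^d\,\E_\eps\|\hat f-g\|_N^2\ \le\ C .
\]
The infimum is over all affine maps $\mathcal A$ of $\R^{N\times T}$, which may depend on the inputs and on $g$.
\end{theorem}

This covers ridge regression with any kernel and ridge parameter chosen without seeing the noise. In that case $(Nh^d)^{1/2}\|\hat f-\mathcal A(y)\|_N$ is $2h^{d/2}$-Lipschitz in $\eps$, so it is also bounded below in probability.

\section{Conclusion and Discussion}
We have identified the kernel of a multi-task ReLU network in every dimension $d\ge2$. For weak weight decay it is determined by the input density through \eqref{kernel}. At the minimax order it is determined by \eqref{E}. The kernel description holds as soon as the number of tasks diverges, and fails when that number is fixed.

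The results concern global minimizers, squared loss, Gaussian noise and fixed dimension, and the errors are averaged over tasks. They do not cover exact interpolation, where a cell of size $h$ no longer contains many inputs. For finite $T$ we have not evaluated $\Theta_T$ in closed form, and we have not extended Theorem~\ref{th:fixed} to signals with $\kappa\|g\|_V\asymp1$.

\appendix
\section{Proofs of Main Results}\label{app}
We write $n=h^{-d}$. The trace norm of a matrix is $\|\cdot\|_*$, and $|\rho|$ is the total mass of $\rho$. Constants $C$ may change from line to line.

\subsection{Perturbation Inequalities}
A \emph{dictionary} is a bounded family $\Phi=(\Phi_\omega)$ in a separable Hilbert space, with Gram kernel $\Sigma_\Phi$. For a finite measure $\rho\ge0$ on the index set, put
\[
\mathsf K=\int\Phi_\omega\otimes\Phi_\omega\,d\rho,\qquad D_\rho(\Sigma_\Phi)=\tr\mathsf K(I+\mathsf K)^{-1}.
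\]
On a finite index set let $G_\infty=\sup_\rho(D_\rho-|\rho|)$. On an infinite index set, define $G_T$ for $1\le T\le\infty$ as the supremum over finite subsets. We write $F[\Phi]=F(\Sigma_\Phi)$, so that $F[2\Phi]=F(4\Sigma_\Phi)$. For a scalar function $\gamma$ of the index, inclusion of the sets $\mathcal K$ gives $G_1[\gamma\Phi]\le G_1[\|\gamma\|_\infty\Phi]$.

\begin{lemma}\label{calc}
Let $F=D_\rho$, or let $F=G_T$ with $1\le T\le\infty$, in which case $|\rho|$ is read as $0$ in (c) and (d).
\begin{enumerate}[label=(\alph*)]
\item $F$ is monotone in $\Sigma$ and additive over the blocks of a block diagonal $\Sigma$. We have $D_\rho-|\rho|\le G_\infty\le G_{T+1}\le G_T$ and $G_T(\Sigma)\ge G_\infty(\Sigma/m_T^2)$. On a finite index set, $G_T\to G_\infty$.
\item If $\Phi-\Phi'$ takes values in a subspace of dimension $k$, then $|F[\Phi]-F[\Phi']|\le k$.
\item We have $G_1[\Phi+\Phi']\le G_1[3\Phi]+G_1[3\Phi']$. For $0<\delta\le\frac13$,
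\[
F[\Phi+\Delta]\le F[\Phi]+3\delta\big(G_1[2\Phi]+|\rho|\big)+G_1[\delta^{-3/2}\Delta].
\]
\item Let $n>0$. If the common size of $\Sigma$ and $\Sigma'$, their traces, and $|\rho|$ are at most $Bn$, then
\[
|F(\Sigma)-F(\Sigma')|\le C_B\,n\,(\|\Sigma-\Sigma'\|_*/n)^{1/4}.
\]
\item Let the index set be covered by $M$ cubes of dimension $d$. Suppose that on each cube, rescaled to unit size, $\Delta$ has norm and Lipschitz constant at most $\eta$. Then $G_1[\Delta]\le C_dM\eta^{2d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $G_T$ it suffices to treat finite index sets.

(a) The identity $2|v|_T=\inf_{m>0}(|v|_T^2/m+m)$ gives
\[
G_T=\E\sup_\rho\Big\{\tr\big[\mathsf K(I+\mathsf K)^{-1}ZZ^\top/T\big]-|\rho|\Big\}.
\]
The supremum is a convex Lipschitz function of $ZZ^\top/T$. Jensen's inequality, applied to the averages that omit one column, gives $G_{T+1}\le G_T$. The law of large numbers gives $G_T\to G_\infty$, so inequalities for $G_T$ pass to $G_\infty$. The bound $D_\rho-|\rho|\le G_\infty$ extends to general $\rho$ by approximating $\mathsf K$ in trace norm with finite sums. Additivity is immediate. Monotonicity of $G_T$ is Lemma~\ref{key}. Monotonicity of $D_\rho$ holds because $\mathsf K$ has the same nonzero eigenvalues as the integral operator with kernel $\Sigma$ on $L^2(\rho)$.

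For the lower bound, insert $\mu_j=\rho_j\Phi_j^\top(I+\mathsf K)^{-1}Z$ in \eqref{G}. The expected value is $D_\rho+\sum_j\E(|\mu_j|_T^2/\rho_j-2|\mu_j|_T)$. Each $\mu_j$ is an isotropic Gaussian vector, so
\[
2\E|\mu_j|_T=2m_T(\E|\mu_j|_T^2)^{1/2}\le\E|\mu_j|_T^2/\rho_j+m_T^2\rho_j .
\]
Hence $G_T\ge\sup_\rho(D_\rho-m_T^2|\rho|)=G_\infty(\Sigma/m_T^2)$.

(b) Realize $\Sigma+\Sigma'$ by a direct sum of dictionaries and divide the penalty in \eqref{G} between the summands. This gives
\begin{equation}\label{split}
G_T(\Sigma+\Sigma')\le G_T\big(\Sigma/(1-\delta)^2\big)+G_T(\Sigma'/\delta^2),\qquad G_T(\Sigma+\Sigma')\le G_T(\Sigma)+\operatorname{rank}\Sigma' .
\end{equation}
The map $\mathsf K\mapsto\tr\mathsf K(I+\mathsf K)^{-1}$ is subadditive and at most the rank, so the second inequality also holds for $D_\rho$. If $\Pi$ projects onto the given subspace, then $\Sigma_\Phi\preceq\Sigma_{\Phi'}+\Sigma_{\Pi\Phi}$. Now (b) follows by symmetry.

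(c) For $0<\delta<1$ we have $\Sigma_{\Phi+\Delta}\preceq\Sigma_\Phi/(1-\delta)+\Sigma_\Delta/\delta$. With $\delta=\frac12$ and \eqref{split}, this gives the first claim. The second follows from the implication, for $\delta\le\frac13$,
\begin{equation}\label{pert}
\Sigma\preceq\frac{\Sigma_0}{1-\delta}+\Sigma_1\quad\Longrightarrow\quad F(\Sigma)\le F(\Sigma_0)+3\delta\big(G_1(4\Sigma_0)+|\rho|\big)+G_1(\Sigma_1/\delta^2).
\end{equation}
For $G_T$, apply \eqref{split} and note that $\beta\mapsto G_T(\Sigma_0/\beta^2)$ is convex and nonnegative. Interpolating between $\beta=\frac12$ and $\beta=1$ bounds its value at $\beta=(1-\delta)^{3/2}\ge1-\frac32\delta$ by $G_T(\Sigma_0)+3\delta G_T(4\Sigma_0)$. For $D_\rho$, use subadditivity together with
\[
D_\rho\Big(\frac{\Sigma_0}{1-\delta}\Big)\le(1+\tfrac32\delta)D_\rho(\Sigma_0),\qquad
D_\rho(\Sigma_1)=D_{\delta^2\rho}(\Sigma_1/\delta^2),\qquad D_\rho\le G_1+|\rho| .
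\]

(d) Let $\Sigma_1\succeq0$ have size $M$, and let $s>0$. Then $\Sigma_1$ is dominated by $sI$ plus a matrix of rank at most $\tr\Sigma_1/s$. For scalar standard Gaussian $\xi$, the inequality $(|\xi|-u)_+\le\xi^2/(4u)$ gives $G_1(sI)=M\,\E(|\xi|-s^{-1/2})_+^2\le3Ms/16$. Optimizing $s$ gives $G_1(\Sigma_1)\le\sqrt{M\tr\Sigma_1}$.

Apply \eqref{pert} with $\Sigma_0=\Sigma'$ and $\Sigma_1=|\Sigma-\Sigma'|$, and put $\eta=\|\Sigma-\Sigma'\|_*/n$. We get $F(\Sigma)-F(\Sigma')\le C_Bn(\delta+\sqrt\eta/\delta)$. Since $\eta\le2B$, the choice $\delta=\min(\frac13,\eta^{1/4})$ proves the claim.

(e) Let $W_\omega=\ip{\Delta_\omega,Z}$. On each cube, Dudley's bound gives $\E\sup|W|^{2d}\le C_d\eta^{2d}$. We use two published inequalities for a standard Gaussian vector $Z$. The Gaussian correlation inequality \cite{Roy} states that $\Pr(Z\in\mathcal K_1\cap\mathcal K_2)\ge\Pr(Z\in\mathcal K_1)\Pr(Z\in\mathcal K_2)$ for symmetric convex sets. Talagrand's transportation inequality \cite{Tal} implies $\E\dist(Z,\mathcal K)^2\le-2\log\Pr(Z\in\mathcal K)$. For $\eta$ below a constant $\eta_0(d)$, they give
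\[
G_1[\Delta]\le-2M\log(1-C_d\eta^{2d})\le4C_dM\eta^{2d}.
\]
For $\eta>\eta_0$, cut each cube into $O((\eta/\eta_0)^d)$ subcubes and subtract from $\Delta$ its value at the center of each. Then (b) and the previous case give $G_1[\Delta]\le CM\eta^d\le C'M\eta^{2d}$.
\end{proof}

\subsection{Localization in the Space of Hyperplanes}\label{sec:loc}
A \emph{chart} is a choice of one coordinate of $x$. In this subsection we call that coordinate $t$ and write $x=(z,t)$. For $\omega=(a,c)\in\R^{d-1}\times\R$ and a function $u$ on $\R$, put
\[
\ell_\omega(x)=t-a^\top z-c,\qquad \Psi^u_\omega=h^{-1/2}u(\ell_\omega/h),\qquad\Psi_\omega=\tfrac12h^{-3/2}|\ell_\omega|,\qquad \ip a=(1+\|a\|_2^2)^{1/2}.
\]
The index set $U$ is of one of two kinds. It is either a compact Jordan measurable set in a single chart, or the disjoint union over all $d$ charts of the sets $\{\|a\|_\infty\le1,\ |c|\le\ip a\}$. The second kind covers $\Omega$, with overlaps of measure zero.

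Here $p\ge0$ may be any bounded, compactly supported Borel function. Its sections are $q_\omega(z)=p(z,a^\top z+c)$. Let $F$ range over the functionals $G_T$, $1\le T\le\infty$, and $D:=D_{n\,d\omega}$.

\begin{proposition}\label{loc}
There are functionals $\Theta_F$ such that, for every continuous $\gamma\ge0$ on $U$,
\begin{equation}\label{loceq}
\sup_F\Big|h^dF[\gamma\Psi]-\int_U\Theta_F\big(\gamma(\omega)^2q_\omega\big)\,d\omega\Big|\to0\qquad(h\to0),
\end{equation}
where the dictionary lies in $L^2(p\,dx)$. If $p$ is the input density, the same holds in probability in $L^2(P_N)$, where $P_N$ is the empirical measure. The functionals $\Theta_T:=\Theta_{G_T}$ satisfy (ii) and (iii) of Theorem~\ref{th:fixed}, and $\Theta_D(q)=c_d\int q^\alpha$.
\end{proposition}

\begin{proof}
Extend $\gamma$ continuously to each whole chart without increasing its supremum. We often use the \emph{cylinder} over a function $q$. This is the case of one chart, $\gamma=1$ and $p(z,t)=q(z)\chi(t)$. The smooth cutoff $\chi$ equals $1$ on an interval so long that $q_\omega=q$ for all $\omega\in U$. Unless stated otherwise, $U=[0,1]^d$ for a cylinder. In the empirical case, limits are taken in probability, or equivalently almost surely along subsequences.

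\paragraph{Step 1: Reduction to finitely many ridgelets.}
A slab of width $s$ has mass at most $Cs$ under $p\,dx$. Slabs form a VC class, so the relative deviation inequality gives $\sup_{\text{slabs}}(P_N-2P)=O_P(\log N/N)$. This is $o_P(h)$, because $d\ge2$ and $Nh^d\to\infty$. Summing over parallel slabs of width $lh$ shows the following in both settings, for each fixed $l>0$, all small $h$, and all $\omega$:
\begin{equation}\label{slab}
|u(s)|\le(1+|s|/l)^{-1}\text{ for all }s\quad\Longrightarrow\quad\|\Psi^u_\omega\|\le C\sqrt l .
\end{equation}

Fix an even Schwartz function $\varphi$ whose Fourier transform is $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. The function
\[
e(s)=\tfrac12|s|-(\tfrac12|\cdot|*\varphi)(s)=-\int_{|s|}^\infty(u-|s|)\varphi(u)\,du
\]
is Lipschitz, and $e$ and $e'$ decay rapidly. For an integer $L\ge1$ write $\frac12|\cdot|=\sigma^{\rm lo}+\sigma+\sigma^{\rm hi}$, where
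\[
\sigma^{\rm hi}(s)=L^{-1}e(Ls),\qquad\sigma(s)=Le(s/L)-L^{-1}e(Ls).
\]
Then $(\sigma^{\rm lo})''(s)=L^{-1}\varphi(s/L)$ and $\hat\sigma(\tau)=-\tau^{-2}(\hat\varphi(\tau/L)-\hat\varphi(L\tau))$. In particular $\hat\sigma$ is smooth and supported in $1/L\le|\tau|\le2L$, and $|\hat\sigma(\tau)|$ increases to $\tau^{-2}$ as $L\to\infty$.

Let $[\omega]$ be $\omega$ rounded down to the grid $hL^{-2}\mathbb Z^d$. Put $\Psi'_\omega=\gamma([\omega])\Psi^\sigma_{[\omega]}$ and $\Delta=\gamma\Psi-\Psi'$. We claim that for $A\ge1$,
\begin{equation}\label{negl}
\limsup_{h\to0}h^dG_1[A\Delta]\le CA^{2d}L^{-d/4}.
\end{equation}
By Lemma~\ref{calc}(c) it suffices to treat the four parts of $\Delta$ separately. In the first three we may drop the bounded factor $\gamma$, and we use \eqref{slab} and Lemma~\ref{calc}(e).
\begin{itemize}
\item On cubes of side $h$, the dictionary $\Psi^{\sigma^{\rm hi}}$ has norm and rescaled Lipschitz constant at most $CL^{-1/2}$. It contributes $CA^{2d}L^{-d}$.
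\item On each of the $O(nL^{-d/4})$ cubes of side $L^{1/4}h$, subtract from $\Psi^{\sigma^{\rm lo}}$ its first-order Taylor polynomial in $\omega$. By Lemma~\ref{calc}(b) this costs $d+1$ per cube. The rescaled second derivatives have norm at most $CL^{1/2}L^{-1/2}=C$. The contribution is $CA^{2d}L^{-d/4}$.
\item On each of the $O(nL^{2d})$ grid cells, $\Psi^\sigma_\omega-\Psi^\sigma_{[\omega]}$ has norm and rescaled Lipschitz constant at most $CL^{-2}L^{1/2}$. It contributes $CA^{2d}L^{-d}$.
\item In $(\gamma(\omega)-\gamma([\omega]))\Psi^\sigma_{[\omega]}$, a uniformly vanishing factor multiplies a bounded dictionary with $O(n)$ elements. It contributes $0$ by Lemma~\ref{calc}(d).
\end{itemize}
For $L=1$ we have $\sigma=0$, so \eqref{negl} gives $\limsup h^dG_1[A\gamma\Psi]\le CA^{2d}$. The same bound then holds for $\Psi'$, uniformly in $L$. Lemma~\ref{calc}(c), used in both directions, now gives
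\begin{equation}\label{step1}
\limsup_{h\to0}\ \sup_F\ h^d\big|F[\gamma\Psi]-F[\Psi']\big|\le\epsilon_L:=\inf_{0<\delta\le1/3}C(\delta+\delta^{-3d}L^{-d/4}),
\end{equation}
and $\epsilon_L\to0$. The constants in this step depend only on $U$ and on bounds for $\gamma$, $p$ and the support of $p$.

\paragraph{Step 2: Block diagonalization for smooth $p$.}
Fix $L$ and let $p$ be smooth. Constants may now depend on both. The Gram matrix $\Sigma$ of the distinct elements of $\Psi'$ in $L^2(p\,dx)$ has size $O(n)$ and bounded diagonal. For $F=D$, each full grid cell has mass $L^{-2d}$.

Group the grid into cubic blocks of side $Rh$, where $R$ is an integer. Discard the blocks that are not contained in $U$. If there are several charts, also discard the blocks that meet $\{\|a\|_\infty>1-\sqrt h\}$. This removes $o(n)$ elements and changes $F$ by $o(n)$.

For grid points $\omega=(a,c)$ and $\omega'$, substitute $t=a^\top z+c+hs$. Then $\ell_{\omega'}/h=\vartheta s+\xi'^\top z+\xi_d$ for some $\vartheta$ and $\xi=(\xi',\xi_d)$, and
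\begin{equation}\label{gram}
\ip{\Psi^\sigma_\omega,\Psi^\sigma_{\omega'}}=\iint p(z,a^\top z+c+hs)\,\sigma(s)\,\sigma(\vartheta s+\xi'^\top z+\xi_d)\,ds\,dz .
\end{equation}
The function $\sigma$ has Schwartz antiderivatives of every order. Integration by parts in $z$ therefore bounds \eqref{gram} by $C_m\|\xi'\|^{-m}$ for every $m$.

If $\omega'$ belongs to another chart, the component of $\xi'$ along the distinguished coordinate of that chart is at least $(1-\|a\|_\infty)/h\ge h^{-1/2}$. These entries are smaller than any power of $h$. If the charts agree, then $\vartheta=1$ and $\xi=(\omega-\omega')/h$. When $|\xi_d|$ exceeds a large multiple of $\|\xi'\|$, the decay of $\sigma$ gives the bound $C_m|\xi_d|^{-m}$. So within a chart
\begin{equation}\label{decay}
|\ip{\Psi^\sigma_\omega,\Psi^\sigma_{\omega'}}|\le C_m(1+\|\omega-\omega'\|/h)^{-m}.
\end{equation}
For a given $\xi$, at most $Cn(1+\|\xi\|)/R$ pairs of grid points with difference $h\xi$ lie in different blocks. The entries outside the diagonal blocks therefore have squared Frobenius norm $O(n/R)$, and hence trace norm $O(nR^{-1/2})$.

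For $0\le q\in L^1(\R^{d-1})$ define
\[
k_q(\xi)=\iint q(z)\sigma(s)\sigma(s+\xi'^\top z+\xi_d)\,ds\,dz,\qquad
\mathsf T_R(q)=\big(k_q(\xi-\tilde\xi)\big)_{\xi,\tilde\xi\in L^{-2}\mathbb Z^d\cap[0,R)^d},
\]
and $\theta_F^{L,R}(q)=R^{-d}F(\mathsf T_R(q))\le L^{2d}$. The map $q\mapsto\mathsf T_R(q)$ is linear and positive, so $\|\mathsf T_R(q)-\mathsf T_R(\tilde q)\|_*\le CR^d\|q-\tilde q\|_1$. By Lemma~\ref{calc}(d), on bounded subsets of $L^1$ and uniformly in $F$ and $R$,
\begin{equation}\label{hold}
|\theta_F^{L,R}(q)-\theta_F^{L,R}(\tilde q)|\le C\|q-\tilde q\|_1^{1/4}.
\end{equation}
By \eqref{gram}, the diagonal block with corner $\omega$ differs from $\mathsf T_R(\gamma(\omega)^2q_\omega)$ by a uniform $o(1)$ in each entry. Lemma~\ref{calc}(d) and additivity reduce $h^dF(\Sigma)$ to a Riemann sum, whose integrands are equicontinuous by \eqref{hold}. Thus
\[
\limsup_{h\to0}\ \sup_F\Big|h^dF[\Psi']-\int_U\theta_F^{L,R}(\gamma^2q_\omega)\,d\omega\Big|\le CR^{-1/8}.
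\]
Apply this to the cylinder over a smooth $q$. Since $F[\Psi']$ does not depend on $R$, the sequence $\theta_F^{L,R}(q)$ is Cauchy in $R$, uniformly in $F$. By \eqref{hold}, it converges uniformly in $F$ to a limit $\theta_F^L(q)$ for every $0\le q\in L^1$. Dominated convergence gives
\begin{equation}\label{step2}
\sup_F\Big|h^dF[\Psi']-\int_U\theta^L_F(\gamma^2q_\omega)\,d\omega\Big|\to0 .
\end{equation}

\paragraph{Step 3: Rough densities, random inputs, and the limit in $L$.}
Let $\psi(x)$ be the vector of values $\Psi'_\omega(x)$ over the grid. There are $O(h^{1-d})$ grid values of $a$, and for each of them the sum of $\sigma(\ell_\omega(x)/h)^2$ over $c$ is bounded. Hence $\|\psi(x)\|_2^2\le C_Ln$. Since $\Sigma=\int\psi\psi^\top p\,dx$, replacing $p$ by $\tilde p$ changes $\Sigma$ by at most $C_Ln\|p-\tilde p\|_1$ in trace norm. Also $\int_U\|q_\omega-\tilde q_\omega\|_1d\omega\le C\|p-\tilde p\|_1$. Mollifying $p$ and using Lemma~\ref{calc}(d) and \eqref{hold}, we obtain \eqref{step2} for every bounded $p$.

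The empirical Gram matrix $\hat\Sigma=\frac1N\sum_i\psi(x_i)\psi(x_i)^\top$ satisfies
\begin{equation}\label{emp}
\E\|\hat\Sigma-\Sigma\|_F^2\le C_Ln^2/N=o(n).
\end{equation}
So $\|\hat\Sigma-\Sigma\|_*=o_P(n)$, and \eqref{step2} holds in $L^2(P_N)$ as well.

For a cylinder, \eqref{step1} and \eqref{step2} give $|\theta_F^L(q)-\theta_F^{L'}(q)|\le\epsilon_L+\epsilon_{L'}$. Define $\Theta_F=\lim_L\theta_F^L$. The convergence is uniform in $F$ and over all $q$ with a given bound and support, and $\Theta_F$ is bounded on such sets. Now \eqref{loceq} follows from \eqref{step1} and \eqref{step2}.

\paragraph{Step 4: Evaluation of $\Theta_D$ and $\Theta_\infty$.}
Let $q$ be smooth and compactly supported. By Plancherel's theorem in $s$ and the substitution $\eta=\tau z$, the Fourier transform of $k_q$ is
\[
\hat k_q(\eta,\tau)=(2\pi)^{d-1}|\tau|^{1-d}|\hat\sigma(\tau)|^2q(\eta/\tau).
\]
It is smooth, and it is supported in $(-\pi L^2,\pi L^2)^d$ when $L$ is large. In $\mathsf T_R(q)$, replace $k_q$ by its periodization with period $R$. Since $k_q$ is Schwartz, the change has squared Frobenius norm $O(R^{d-1})$, and it alters $F$ by $o(R^d)$. By Poisson summation, the nonzero eigenvalues of the resulting circulant matrix are the nonzero values of $L^{2d}\hat k_q$ on $(2\pi/R)\mathbb Z^d$.

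For a circulant matrix, $D_\rho$ is concave in $\rho$ and invariant under cyclic shifts. So the supremum defining $G_\infty$ may be taken over constant weights $uL^{-2d}$. Their total mass is $uR^d$, and only $u\le L^{2d}$ matters. Letting $R\to\infty$,
\[
\theta_D^L(q)=\frac1{(2\pi)^d}\int\frac{\hat k_q}{1+\hat k_q},\qquad\theta^L_{G_\infty}(q)=\sup_{u\ge0}\big(\theta_D^L(uq)-u\big).
\]
By continuity in $L^1$, both formulas extend to bounded, compactly supported $q$. Monotone convergence in $L$ and the identity $\int_0^\infty\frac{\tau^{d-1}d\tau}{1+\tau^{d+3}}=\frac\pi{(d+3)\sin\pi\alpha}$ give
\[
\Theta_D(q)=\frac1{(2\pi)^d}\iint\frac{|\tau|^{d-1}\,d\tau\,dz}{1+|\tau|^{d+3}/((2\pi)^{d-1}q(z))}=c_d\int q^\alpha,
\]
\begin{equation}\label{Thinf}
\Theta_\infty(q)=\sup_{u\ge0}\Big(c_du^\alpha\int q^\alpha-u\Big)=\frac3d\Big(\alpha c_d\int q^\alpha\Big)^{(d+3)/3}.
\end{equation}

\paragraph{Step 5: Scaling and dependence on $T$.}
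We apply \eqref{loceq} to cylinders. Multiplying $q$ by $s$ has the same effect on the Gram kernel of $\Psi$ as replacing $h$ by $hs^{-1/3}$. Hence $\Theta_T(sq)=s^{d/3}\Theta_T(q)$.

Next let $\mathsf Az=A_0z+z_0$. The Gram kernel for $q\circ\mathsf A^{-1}$ on $U$ is $|\det A_0|$ times the Gram kernel for $q$ on the image of $U$ under $(a,c)\mapsto(A_0^\top a,\,c+a^\top z_0)$. This image has volume $|\det A_0||U|$. So $\Theta_T(q\circ\mathsf A^{-1})=|\det A_0|^{1+d/3}\Theta_T(q)$, which proves (ii). Finally, (iii) follows from Lemma~\ref{calc}(a) applied to $\mathsf T_R(q)$, because the limits in $R$ and $L$ are uniform in $T$.
\end{proof}

\subsection{Consequences for the Training Problem}
Let $J(f)=\|y-f\|_N^2+2\lambda\|f\|_V$. By compactness of $\Omega$ and Carath\'eodory's theorem, $J$ has a minimizer that is a finite network. So $\hat f$ minimizes $J$, and $\hat\rho(\Omega)=\kappa\|\hat f\|_V$. Define
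\[
Q(u)=Nh^d\big(2\ip{\eps,u}_N-\|u\|_N^2\big),\qquad X(f)=Nh^d\big(J(f)-\|\eps\|_N^2\big)=2\kappa\|f\|_V-Q(f-g).
\]
Since the loss is quadratic and the penalty is convex,
\begin{equation}\label{strong}
Nh^d\|f-\hat f\|_N^2\le X(f)-X(\hat f).
\end{equation}
For continuous $\beta>0$ on $\Omega$, let
\[
\Gamma(\beta)=\sup\Big\{Q(u)-2\kappa\int\beta\,d|\mu|_T\ :\ u=\int\phi_H\,d\mu+\text{affine}\Big\}.
\]
We have $Q(u)+\frac12Nh^d\|u\|_N^2=2Q(u/2)\le2\Gamma(\frac12)+\kappa\|u\|_V$. Therefore
\begin{equation}\label{apriori}
\kappa\|f\|_V+\tfrac12Nh^d\|f-g\|_N^2\le X(f)+2\Gamma(\tfrac12)+\kappa\|g\|_V,\qquad X(\hat f)\le X(g)=2\kappa\|g\|_V .
\end{equation}

We also need the following identity for finite measures $\rho\ge0$, where the infimum is over continuous $\beta>0$:
\begin{equation}\label{leg}
c_d\int r\varrho^\alpha dH=\inf_\beta\Big\{\int\beta^2d\rho+\int\beta^{-2d/3}\,\Theta_\infty(p|_H)\,dH\Big\}.
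\end{equation}
Indeed, \eqref{Thinf} gives $\beta^{-2d/3}\Theta_\infty(p|_H)=\sup_u(c_dru^\alpha-\beta^2u)$, so the identity holds pointwise for the densities. This proves ``$\le$''. For the converse, choose the best $\beta\in[1/k,k]$ at each point, with $\beta=1/k$ on a null set that carries the singular part of $\rho$. Approximate it by continuous functions using Lusin's theorem for $\rho+dH$, and let $k\to\infty$.

\begin{lemma}\label{gain}
The following hold for any sequence $T=T_N$, any continuous $\beta>0$, and any fixed finite measure $\rho\ge0$.
\begin{enumerate}[label=(\alph*)]
\item Both $\Gamma(\beta)$ and $\E_\eps\Gamma(\beta)$ equal $\int\beta^{-2d/3}\Theta_T(p|_H)\,dH+o_P(1)$.
\item $h^d\tr S_\rho\to c_d\int r\varrho^\alpha dH$.
\item If $\rho_N\ge\rho$ are deterministic finite measures and $\kappa\|g\|_{\rho_N}=O_P(1)$, then
\[
X(f^{\rho_N})\le\kappa^2\|g\|_{\rho_N}^2+\rho_N(\Omega)-c_d\int r\varrho^\alpha dH+o_P(1).
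\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi_H=(N\lambda)^{-1}(\phi_H(x_i))_i\in\R^N$. In the charts, its Gram kernel is that of $\Psi_\omega/\ip a$ in $L^2(P_N)$. The changes of variables are
\[
dH=\ip a^{-d-1}d\omega,\qquad r(H)=\ip a\int q_\omega^\alpha,\qquad\Theta_T(p|_H)=\ip a^{(d+3)/3}\,\Theta_T(q_\omega).
\]
Let $\Pi_0$ project $\R^N$ onto the sample values of affine functions. By Lemma~\ref{calc}(b), replacing $\Phi$ by $(I-\Pi_0)\Phi$ changes any $F$ by at most $d+1$.

(a) As in \eqref{G}, $\Gamma(\beta)=h^dT^{-1}\dist(\eps,\mathcal K_\beta)^2$, where
\[
\mathcal K_\beta=\{Y\in\R^{N\times T}:\ \Pi_0Y=0,\ |\Phi_H^\top Y|_T\le\beta(H)\text{ for all }H\}.
\]
Hence $\E_\eps\Gamma(\beta)=h^dG_T[\Phi/\beta]+O(h^d)$. Proposition~\ref{loc} with $\gamma=1/(\beta\ip a)$ gives the stated value. Since $\sqrt{\Gamma(\beta)}$ is $h^{d/2}$-Lipschitz in $\eps$, we also have $\Gamma(\beta)-\E_\eps\Gamma(\beta)\to0$.

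(b) The ridge regression formula gives $S_\rho=\Pi_0+\mathsf K(I+\mathsf K)^{-1}$, where $\mathsf K$ is built from $(I-\Pi_0)\Phi$ and the measure $n\rho$. So $\tr S_\rho=D_{n\rho}[\Phi]+O(1)$. If $\rho$ has a continuous density, apply Proposition~\ref{loc} with $\gamma^2=\varrho\,\ip a^{-d-3}$. For general $\rho$,
\[
D_{n\rho}[\Phi]=D_{n\beta^2\rho}[\Phi/\beta]\le n\int\beta^2d\rho+G_\infty[\Phi/\beta],
\]
so Proposition~\ref{loc} and \eqref{leg} give the upper bound. For the lower bound, take continuous $\tilde\varrho\ge0$ close to $\varrho$ in $L^1$ and use $D_{n\tilde\varrho\,dH}\le D_{n\rho}+D_{n|\varrho-\tilde\varrho|dH}$. The upper bound just proved controls the last term.

(c) Write $S=S_{\rho_N}$, and let $g_{\cdot t}\in\R^N$ hold the sample values of $g_t$. We have $2\kappa\|f\|_V\le\kappa^2\|f\|_{\rho_N}^2+\rho_N(\Omega)$. The optimal value of the ridge regression is $\frac1{NT}\sum_ty_{\cdot t}^\top(I-S)y_{\cdot t}$. Hence
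\[
X(f^{\rho_N})\le\rho_N(\Omega)+\frac{h^d}T\sum_t\Big(g_{\cdot t}^\top(I-S)g_{\cdot t}+2\eps_{\cdot t}^\top(I-S)g_{\cdot t}-\eps_{\cdot t}^\top S\eps_{\cdot t}\Big).
\]
The first term in the sum contributes at most $\kappa^2\|g\|_{\rho_N}^2$, as is seen by using $g$ as a candidate for noiseless labels. The second has conditional mean zero and variance at most $4h^d\kappa^2\|g\|^2_{\rho_N}$. In the third, use $S\succeq S_\rho$. The average $\frac{h^d}T\sum_t\eps_{\cdot t}^\top S_\rho\eps_{\cdot t}$ has conditional mean $h^d\tr S_\rho$ and variance at most $2h^{2d}\tr S_\rho$. Part (b) completes the proof.
\end{proof}

\begin{lemma}\label{norms}
If $Nh^{d+3}\to\infty$, there are random $\eta_N\to0$ such that for all $T$ and all $u$,
\[
\big|\|u\|_N^2-\|u\|_P^2\big|\le\eta_N\big(\|u\|_P^2+h^{d+3}\|u\|_V^2\big).
\]
\end{lemma}
\begin{proof}
Let $\delta^2=h^{d+3}\le1$, and consider scalar $u$ with $\|u\|_V\le1$ and $\|u\|_P\le\delta$. Their affine parts are bounded. By \cite[Theorem 3]{Sie}, a superposition of ReLUs with total weight at most one is within $Cm^{-(d+3)/(2d)}$, uniformly on the ball, of such a superposition with $m$ terms. After discretizing the parameters, the class has sup-norm entropy $O(s^{-2\alpha}\log(1/s))$ at small scales $s$. Since $\alpha<1$, its entropy integral is finite.

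Let $\mathcal D$ be the supremum of $|\|u\|_N^2-\|u\|_P^2|$ over the class. We have $\|u^2-\tilde u^2\|_N\le\|u-\tilde u\|_\infty(\|u\|_N+\|\tilde u\|_N)$. As in \cite{Rud}, symmetrization and Dudley's bound give $\E\mathcal D\le CN^{-1/2}(\delta^2+\E\mathcal D)^{1/2}$. So $\E\mathcal D=o(\delta^2)$, and the scalar case follows by homogeneity. For general $T$, apply it to $T^{-1/2}\xi^\top u$ with $\xi\sim\mathcal N(0,I_T)$ and average over $\xi$. Minkowski's inequality gives $\E\|T^{-1/2}\xi^\top u\|_V^2\le\|u\|_V^2$.
\end{proof}

\subsection{Proofs of Theorems \ref{th:main} and \ref{th:fixed}}
\begin{proof}
Parts (ii) and (iii) of Theorem~\ref{th:fixed} were proved in Proposition~\ref{loc}. Assume $\kappa\|g\|_V\to0$. Write $\Theta(H)=\Theta_T(p|_H)$ if $T$ is fixed, and $\Theta(H)=\Theta_\infty(p|_H)=\frac3d\varrho_*(H)$ if $T\to\infty$. In both cases Lemma~\ref{gain}(a) gives $\Gamma(\beta)\to\int\beta^{-2d/3}\Theta\,dH$.

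\paragraph{The neuron measure.}
Let $\hat u=\hat f-g$, and let $u_0$ attain $\Gamma(1)$. Comparing $\hat f$ with $g+u_0$, and then using the definition of $\Gamma(\beta)$, we get
\begin{equation}\label{sand}
\Gamma(1)-o(1)\le Q(\hat u)-2\hat\rho(\Omega)\le\Gamma(\beta)-2\int(1-\beta)\,d\hat\rho+o(1).
\end{equation}
Take $\beta=1-s\psi$, with $\psi$ continuous and $|s|$ small. Then
\[
2s\int\psi\,d\hat\rho\le\int\big((1-s\psi)^{-2d/3}-1\big)\Theta\,dH+o_P(1).
\]
Divide by $s$ and let $s\to0$ from both sides. This shows that $\int\psi\,d\hat\rho\to\frac d3\int\psi\,\Theta\,dH$.

\paragraph{The risk.}
The sample values of $u_0$ are $\eps-\mathrm{proj}_{\mathcal K_1}\eps$, so $Nh^d\|u_0\|_N^2=\Gamma(1)$. By \eqref{sand}, $\hat u$ is within $o(1)$ of optimal for $\Gamma(1)$. Inequality \eqref{strong} for the problem with $g=0$ gives $Nh^d\|\hat u-u_0\|_N^2\to0$. Thus $Nh^d\|\hat u\|_N^2\to\int\Theta\,dH$. This proves part (i) of both theorems.

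\paragraph{The kernel.}
Let $T\to\infty$ and $\rho_N=\rho_*+\nu_N$. By \eqref{sand} with $\beta=1$, we have $X(\hat f)\to-\frac3d\rho_*(\Omega)$. Since $c_dr\varrho_*^\alpha-\varrho_*=\frac3d\varrho_*$, Lemma~\ref{gain}(c) gives $X(f^{\rho_N})\le-\frac3d\rho_*(\Omega)+o_P(1)$. Theorem~\ref{th:main}(ii) follows from \eqref{strong}.
\end{proof}

\subsection{Proof of Theorem \ref{th:crit}}
\begin{proof}
Let $\mathcal Z$ be the subspace of $L^2(P)$ orthogonal to affine functions. Hilbert space duality gives, for scalar $u$,
\begin{equation}\label{dual}
\|u\|_\rho^2=\sup_{\zeta\in\mathcal Z}\Big\{2\ip{\zeta,u}_P-\int\ip{\zeta,\phi_H}_P^2\,d\rho\Big\}.
\end{equation}
Let $\zeta$ now be a measurable map from functions to $\mathcal Z$ with finitely many values, and put $\zeta_t=\zeta(g_t)$. For continuous $\beta>0$ define
\[
\mathcal E_{\zeta,\beta}(\rho)=\kappa_0^2\,\E\Big[2\ip{\zeta_1,g_1}_P-\int\ip{\zeta_1,\phi_H}_P^2d\rho\Big]+\int(1-\beta^2)\,d\rho-\int\beta^{-2d/3}\Theta_\infty(p|_H)\,dH .
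\]
Restrict \eqref{dual} to a countable dense set containing $0$, use monotone convergence, and apply \eqref{leg}. This shows that $\mathcal E=\sup_{\zeta,\beta}\mathcal E_{\zeta,\beta}$.

\paragraph{Minimizers.}
Each $\mathcal E_{\zeta,\beta}$ is affine and weakly continuous, so $\mathcal E$ is convex and lower semicontinuous. It is finite at $\nu$ and at least $|\rho|-C|\rho|^\alpha$, so it attains its minimum. Strict concavity of $u^\alpha$ makes the minimizing density unique on $\{r>0\}$. Replacing $\varrho$ by $\max(\varrho,\varrho_*)$ does not increase the first term of \eqref{E}. It strictly decreases the sum of the other two unless $\varrho\ge\varrho_*$ almost everywhere.

\paragraph{A lower bound on the objective.}
We claim that for each $\zeta$ and $\beta$,
\begin{equation}\label{low}
X(\hat f)\ge\mathcal E_{\zeta,\beta}(\hat\rho)-o_P(1).
\end{equation}
Since $\|g\|_V^2\le|\nu|\,\|g\|_\nu^2=O_P(1)$, the bound \eqref{apriori} shows that $\hat\rho(\Omega)$ and $Nh^d\|\hat u\|_N^2$ are $O_P(1)$, where $\hat u=\hat f-g$. By Lemma~\ref{norms}, $\|\hat u\|_P\to0$.

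Let $a_t\in L^2(\nu)$ be the coefficient function of least norm that represents $g_t$. Let $a_{tl}$, $l\ge1$, be its coordinates in a fixed orthonormal basis. Fix $l_0$. Let $\mathcal W\subset\R^T$ be spanned by the vectors $(a_{tl})_t$ for $l\le l_0$ and by the indicators of the level sets of $t\mapsto\zeta_t$. This subspace has bounded dimension and is independent of the inputs and the noise. Let $\Pi$ be the orthogonal projection onto it. Then
\[
\|\Pi^\perp g\|_V^2\le\frac{|\nu|}T\sum_t\sum_{l>l_0}a_{tl}^2\ \to\ \delta^2:=|\nu|\,\E\sum_{l>l_0}a_{1l}^2 ,
\]
and $\delta\to0$ as $l_0\to\infty$.

Split $Q(\hat u)=Q(\Pi\hat u)+Q(\Pi^\perp\hat u)$. For an orthonormal basis $(e_j)$ of $\mathcal W$, we have $Q(\Pi\hat u)=\frac1T\sum_jQ_j(e_j^\top\hat u)$. Here $Q_j$ is the single-task version of $Q$ with the standard noise $e_j^\top\eps_i$. Lemma~\ref{gain}(a) for one task gives $Q_j(e_j^\top\hat u)\le O_P(1)+2\kappa\sqrt T\|\hat u\|_V$. Hence $Q(\Pi\hat u)\le O_P(T^{-1/2})$. For the other part,
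\[
Q(\Pi^\perp\hat u)\le\Gamma(\beta)+2\kappa\sum_k\beta(H_k)|\Pi^\perp v_k|_T+2\kappa\|\beta\|_\infty\|\Pi^\perp g\|_V .
\]
Put $m(H)=\kappa\,(\ip{\zeta_t,\phi_H}_P)_t\in\mathcal W$. For $v\in\R^T$, the Cauchy--Schwarz inequality gives
\[
\tfrac2T\,m^\top v+2\beta|\Pi^\perp v|_T\le2(|m|_T^2+\beta^2)^{1/2}|v|_T\le(1+\beta^2+|m|_T^2)|v|_T .
\]
Apply this to each neuron, multiply by $\kappa$, and sum. Combining the last three estimates,
\[
X(\hat f)\ge\int(1-\beta^2-|m|_T^2)\,d\hat\rho+\frac{2\kappa^2}T\sum_t\ip{\zeta_t,\hat f_t}_P-\Gamma(\beta)-2\kappa_0\|\beta\|_\infty\delta-o_P(1).
\]
We may replace $\hat f_t$ by $g_t$, because $\|\hat u\|_P\to0$. The averages over $t$ then converge by the law of large numbers. The convergence is uniform in $H$ because $\zeta$ has finitely many values. Apply Lemma~\ref{gain}(a) and let $l_0\to\infty$ to obtain \eqref{low}.

\paragraph{Convergence to the kernel predictor.}
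Let $\mathcal C$ be a weakly compact set of measures and let $s<s'<\min_{\mathcal C}\mathcal E$. Finitely many of the open sets $\{\mathcal E_{\zeta,\beta}>s'\}$ cover $\mathcal C$. So \eqref{low} gives $\Pr(\hat\rho\in\mathcal C,\ X(\hat f)<s)\to0$. Taking $\mathcal C=\{|\rho|\le B\}$ with $B$ large shows that $X(\hat f)\ge\min\mathcal E-o_P(1)$.

For a minimizer $\rho$, Lemma~\ref{gain}(c) and the law of large numbers give $X(\hat f)\le X(f^\rho)\le\min\mathcal E+o_P(1)$. By \eqref{strong}, $Nh^d\|\hat f-f^\rho\|_N^2\to0$. Removing from $\mathcal C$ an open neighborhood of the set of minimizers proves the convergence of $\hat\rho$.

\paragraph{The risk.}
It remains to compute the risk of $f^\rho$, which is linear in the labels. Let $\bar f_t$ be its fit to the noiseless values of $g_t$. Then
\[
h^{-d-3}\|\bar f_1-g_1\|_N^2+\|\bar f_1\|_\rho^2\le\|g_1\|_\rho^2 .
\]
Lemma~\ref{norms} gives $\|\bar f_1-g_1\|_P\to0$, so \eqref{dual} gives $\|\bar f_1\|_\rho^2\ge\|g_1\|_\rho^2-o_P(1)$. The first term therefore tends to zero in probability. It also tends to zero in mean, being dominated by $\|g_1\|_\rho^2$. Since $Nh^d=\kappa^2h^{-d-3}$, we get $Nh^d\|\bar f-g\|_N^2\to0$.

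The noise contributes $\frac{h^d}T\sum_t\|S_\rho\eps_{\cdot t}\|_2^2=h^d\tr S_\rho^2+o_P(1)$. The concave functions $s\mapsto h^d\tr S_{s\rho}$ converge to $s^\alpha c_d\int r\varrho^\alpha dH$ by Lemma~\ref{gain}(b). So their derivatives at $s=1$, which equal $h^d\tr(S_\rho-S_\rho^2)$, converge as well. Hence $h^d\tr S_\rho^2\to(1-\alpha)c_d\int r\varrho^\alpha dH$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:pop}]
By \eqref{apriori} and Lemma~\ref{gain}(c), $\kappa\|f\|_V=O_P(1)$ when $f$ is $g$, $\hat f$, or one of the kernel predictors in the theorems. Apply Lemma~\ref{norms} to their differences and multiply by $Nh^d$, noting that $Nh^dh^{d+3}=\kappa^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:nonlin}}
\begin{proof}
The middle inequality holds because the constant map with value $(g(x_i))_i$ is affine. The upper bound follows from \eqref{apriori} and Lemma~\ref{gain}(a). For the lower bound we use the fact that the residual of the network lies in $\mathcal K_1$, whereas the residual of an affine map is Gaussian.

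\paragraph{The best affine approximation.}
Condition on the inputs and identify $\hat f$ with its sample values $y-\mathrm{proj}_{\mathcal K_1}y$. By Gaussian integration by parts, its best affine approximation in mean square is $\E\hat f+S\eps$, where $S=\E\nabla_\eps\hat f$. We have $0\preceq S\preceq I$. With probability tending to one, $\|S\|_F^2\le\E\|\hat f-g\|_F^2\le C_1n$. Let $\mathcal R=\E\|\hat f-\E\hat f-S\eps\|_F^2$. We must show that $\mathcal R\ge cn$.

Let $Y(\eps)=\frac12\big(\mathrm{proj}_{\mathcal K_1}(g+\eps)-\mathrm{proj}_{\mathcal K_1}(g-\eps)\big)$ be the odd part of the residual. It lies in $\mathcal K_1$, which is convex and symmetric. Taking odd parts is a contraction in mean square, so
\begin{equation}\label{odd}
\E\|Y-(I-S)\eps\|_F^2\le\mathcal R .
\end{equation}

\paragraph{Test functions.}
Use the ridgelets $\Psi^\sigma_{\omega_j}$ of Section~\ref{sec:loc}, with $L=2$ and with $h$ replaced by $h'=\delta h$ for a small constant $\delta$. Let $\omega_1,\dots,\omega_M$ be the grid points in $[-1,1]^{d-1}\times[-2\sqrt d,2\sqrt d]$, in one chart. Then $M\asymp\delta^{-d}n$. Let $u_j\in\R^{N\times T}$ have first column $N^{-1/2}(\Psi^\sigma_{\omega_j}(x_i))_i$ and zeros elsewhere. With probability tending to one, their Gram matrix satisfies
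\[
\tr\hat\Sigma\ge c_0M,\qquad\|\hat\Sigma\|_F^2\le C_0M,
\]
with $c_0,C_0>0$ independent of $\delta$. For the first bound, Poisson summation gives $\sum_{k\in\mathbb Z}\sigma(s-k/4)^2=4\|\sigma\|_2^2$ for all $s$. So $\sum_j\Psi^\sigma_{\omega_j}(x)^2\ge c_0M$ on the ball when $h$ is small. For the second, the population Gram matrix is dominated by that of a smooth function $\tilde p\ge p$. Apply \eqref{decay} to $\tilde p$, and then \eqref{emp}.

Since $\sigma=\sigma''*\frac12|\cdot|$, each ridgelet has $\|\cdot\|_V$ at most $\sqrt d\,\|\sigma''\|_1(h')^{-3/2}$. As $Y\in\mathcal K_1$, this gives
\[
|\ip{Y,u_j}|\le B:=\sqrt{dT}\,\|\sigma''\|_1\,\delta^{-3/2}.
\]

\paragraph{The Gaussian residual exceeds this bound.}
Let $W_j=\ip{(I-S)\eps,u_j}$. Their covariance satisfies $\Sigma_W\preceq\hat\Sigma$ and
\[
\tr\Sigma_W\ge\tr\hat\Sigma-2\|S\|_F\|\hat\Sigma\|_F\ge c_0M-2\sqrt{C_0C_1nM}\ge c_0M/2,
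\]
once $\delta$ is fixed small enough. Put $\xi_j=\operatorname{sign}(W_j)(|W_j|-B)_+$. For scalar standard Gaussian $Z$, the function $s\mapsto\E(\sqrt s|Z|-B)_+^2$ is convex, increasing and positive on $(0,\infty)$. Jensen's inequality gives $\E\sum_j\xi_j^2\ge c_1M$ for some $c_1>0$.

Each $\xi_j$ is an odd $1$-Lipschitz function of $W_j$. The Gaussian covariance identity therefore gives $|\E\xi_j\xi_k|\le|(\Sigma_W)_{jk}|$, and so
\[
\E\Big\|\sum_j\xi_ju_j\Big\|_F^2\le\|\hat\Sigma\|_F\|\Sigma_W\|_F\le C_0M .
\]
Finally, $\xi_j^2\le\xi_j(W_j-\ip{Y,u_j})$. Sum over $j$ and apply the Cauchy--Schwarz inequality with \eqref{odd}. This gives $c_1M\le\sqrt{\mathcal R\,C_0M}$. Hence $\mathcal R\ge c_1^2M/C_0\ge cn$.
\end{proof}

\end{document}
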